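\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bphi}{{\boldsymbol\varphi}}
\newcommand{\beps}{{\boldsymbol\varepsilon}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bSigma}{{\boldsymbol\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\op}{{\mathrm{op}}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
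\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A short convergence proof for the empirical Bayes gradient flow
in high-dimensional linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical Bayes methods learn a prior from the data. For the high-dimensional
linear model, Fan, Guan, Shen and Wu proposed to do this with two coupled
gradient flows, one for the prior and one for the posterior. Their main theorem
says that, under a uniform log-Sobolev inequality for the posteriors, the flow
reaches an approximately stationary prior in polynomial time. This prior nearly
maximizes the marginal likelihood if the objective is convex on its initial
sub-level set.

We give a short, self-contained proof of this theorem. It uses no a priori
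bounds on the moments, density or Fisher information of the flow. The constants
are explicit, and the dependence of the time horizon on the accuracy improves
from $\eps^{-3.01}$ to $\eps^{-3}$, or to $\eps^{-2}$ for the conclusions about
the prior alone. We also give a short proof of the companion consistency theorem.
\end{abstract}

\section{Introduction}

Empirical Bayes, which goes back to Robbins \cite{Rob56}, treats a large
collection of unknown parameters as a sample from a common prior and estimates
that prior from the data. The classical theory concerns sequence models, in which
each parameter has its own observation. Regression is harder because the design
mixes the parameters. In the linear model
\begin{equation}\label{eq:model}
\y=\X\btheta+\beps,\qquad \theta_1,\ldots,\theta_p\overset{iid}{\sim}g_*,
\qquad \beps\sim\N(0,\sigma^2\Id),
\end{equation}
with $\X\in\R^{n\times p}$ and $g_*$ supported on $[-M,M]$, a nonparametric
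maximum likelihood estimator (NPMLE) is a minimizer of
\[\bar F_n(g)=-\frac1p\log P_g(\y),\]
where $P_g(\y)$ is the marginal density of $\y$ under the prior $g$. This
objective involves a $p$-dimensional integral and is in general non-convex.

Fan, Guan, Shen and Wu \cite{FGSW23} minimize $\bar F_n$ by coupling a
Fisher-Rao flow for the prior $g_t$ with a Langevin flow for an approximate
posterior $q_t$. Their main theorem \cite[Theorem 3.10]{FGSW23} bounds the time
that this system needs to reach a near-NPMLE.\footnote{Result numbers refer to the
revised arXiv version of \cite{FGSW23}.} The purpose of this paper is to prove that
theorem more simply. We keep their plan of combining the decay of a free energy with
a mirror descent identity for $g_t$, and we change how it is carried out in three
places.

\begin{enumerate}
\item \emph{Decay of the free energy.} In \cite[Lemma B.3]{FGSW23} this rests on
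exponential moment bounds for the Langevin diffusion, and on upper and lower density
bounds and Fisher information estimates from \cite{BKRS15}. We replace the entropy
integrand $u\log u$ by $u\log\frac{u}{1+\lambda u}$, which grows only linearly. The
only global information then needed about $q_t$ is that it has mass one, and the
exact energy identity follows by monotone convergence as $\lambda\downarrow0$.

\item \emph{Comparison of $q_t$ with the posterior.} The original proof truncates
a likelihood ratio at an $\eps$-dependent level, and treats the two pieces by a tail
bound and by Pinsker's inequality. Only a lower bound on the mean of this ratio
is needed. Since the ratio is positive, its second moment gives such a bound without
truncation.

\item \emph{Choice of the time.} The original proof integrates a nonlinear
differential inequality after separating good times from bad times. We add two
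linear integral inequalities and pick a time at which the integrand is at most its
average.
\end{enumerate}

To conclude that the flow estimates $g_*$, one also needs consistency of near-NPMLEs
\cite[Theorem 3.2]{FGSW23}. We give a short proof of that result as well. It is
independent of the proof of the main theorem.

Section \ref{sec:flow} defines the flow, Section \ref{sec:theory} states the
results, and Section \ref{sec:discussion} raises two questions. The main theorem is
proved in Appendix \ref{app:flow} and consistency in Appendix \ref{app:consistency}.

\subsection{Related work}

\noindent{\bf Empirical Bayes in the linear model.}
Consistency of the NPMLE was proved in \cite{MSS23} for well-conditioned designs
with $n\ge p$, and in \cite{FGSW23} for a larger class that allows $n<p$. The moment
estimator of \cite{FSWW26} is consistent at smaller sample sizes. Our consistency
proof uses the test vectors and the smoothing device of \cite{FGSW23}. It combines
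them with two classical ideas, the local envelopes of \cite{Wal49,KW56} and the
exponentially accurate tests of \cite{Sch65}.

\medskip\noindent{\bf Gradient flows for marginal likelihoods.}
Joint descent on a free energy comes from the variational description of EM in
\cite{NH98}, and its Langevin component from \cite{JKO98}. Parametric schemes of
this kind are analyzed in \cite{KLJ23,MKB24,CKPJ25,FKL25}. The Fisher-Rao flow for
the sequence model is studied in \cite{YWR23,FGSW23,GM26}. The identity that we use
for it is the mirror descent argument of \cite{NY83}, in the form given in
\cite{FGSW23}. We also take from \cite{FGSW23} the Lipschitz bound on log-ratios of
smoothed priors, its combination with the log-Sobolev inequality, and the final
convexity step. We know of no earlier proof of the joint convergence theorem other
than theirs.

\medskip\noindent{\bf Entropy methods.}
The time derivative of relative entropy for Langevin dynamics with a moving target is
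justified in \cite{Hab25}, again using estimates from \cite{BKRS15}. Passing to a
nonlinear function of the solution before removing a cutoff is the idea of
renormalization \cite{DL89}. It is applied to ratios of Fokker-Planck densities in
\cite{BRS16}, and Lemma \ref{lem:energy} is an instance of this method. Lemma
\ref{lem:compare} combines the lower-tail bound for nonnegative random variables
\cite{Mau03} with the usual passage from Laplace transforms to entropy inequalities
\cite[Chapter 4]{BLM13}.

\subsection{Notational conventions}

We write $\cP(M)$ for the probability distributions on $[-M,M]$ and $\cP_*(M)$ for
the probability densities there. The $\N(0,\tau^2)$ density is $\N_\tau$, and $*$ is
convolution. For a density $q$ on $\R^p$, $\bar q$ is the average of its $p$
one-dimensional marginals. Unmarked norms are Euclidean, $\DKL$ is relative entropy,
and $W_1$ is the Wasserstein-1 distance. The design $\X$ is deterministic, with
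columns $\x_1,\ldots,\x_p$.

A law $\nu$ satisfies a log-Sobolev inequality (LSI) with constant $C$ if
\begin{equation}\label{eq:lsi}
\E_\nu f^2\log f^2-\E_\nu f^2\,\log\E_\nu f^2\le 2C\,\E_\nu\|\nabla f\|^2
\end{equation}
for all bounded Lipschitz $C^1$ functions $f$.

\section{Gradient flow on the Gibbs free energy}\label{sec:flow}

This section recalls the construction of \cite{FGSW23}.

\subsection{Smoothed parametrization}

Fix $0<\tau^2<\sigma^2/\|\X\|_\op^2$, and put $\bSigma=\sigma^2\Id-\tau^2\X\X^\top$
and $m_g=\N_\tau*g$. Under the prior $g$, the response in \eqref{eq:model} can be
generated as
\begin{equation}\label{eq:smooth}
\y=\X\bphi+\bSigma^{1/2}\bxi,\qquad \varphi_j\overset{iid}{\sim}m_g,
\qquad \bxi\sim\N(0,\Id),
\end{equation}
with $\bphi$ and $\bxi$ independent. Let $P(\y\mid\bphi)$ be the bounded Gaussian
likelihood of this model. The joint density and the posterior density are
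\[\pi_g(\bphi)=P(\y\mid\bphi)\prod_{j=1}^p m_g(\varphi_j),
\qquad \nu[g]=\frac{\pi_g}{P_g(\y)}.\]
The Gibbs free energy of a density $q$ on $\R^p$ and a prior $g$ is
\begin{equation}\label{eq:free}
F_n(q,g)=\frac1p\int q\log\frac{q}{\pi_g}=\bar F_n(g)+\frac1p\DKL(q\|\nu[g]).
\end{equation}
Differentiating the convolution gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
(\log m_g)'(\varphi)=\frac{\E_g[\theta\mid\varphi]-\varphi}{\tau^2},
\qquad
\E_g[\theta\mid\varphi]
=\frac{\int\theta\,\N_\tau(\varphi-\theta)\dd g(\theta)}{m_g(\varphi)}\in[-M,M].
\end{equation}

\subsection{The flow equations}

For a learning rate $\alpha>0$, the joint flow is
\begin{align}
\partial_tq_t&=\Delta q_t-\nabla\cdot(q_t\nabla\log\pi_{g_t})
=\nabla\cdot\Big(\pi_{g_t}\nabla\frac{q_t}{\pi_{g_t}}\Big),\label{eq:qflow}\\
\partial_tg_t&=\alpha\,g_t\,(r_t-1),
\qquad r_t=\N_\tau*\frac{\bar q_t}{m_{g_t}}.\label{eq:gflow}
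\end{align}
By a \emph{solution} we mean probability densities $(q_t,g_t)_{t\ge0}$ on $\R^p$ and
$[-M,M]$ that satisfy these equations pointwise for $t>0$. Here $q$ is $C^{1,2}$ on
$(0,\infty)\times\R^p$, $q_t\to q_0$ pointwise as $t\downarrow0$, and each
$t\mapsto g_t(\theta)$ is $C^1$ on $[0,\infty)$. Every solution as defined in
\cite[Appendix C]{FGSW23} is of this kind.

The first variation of $\bar F_n$ is
$\delta\bar F_n[g]=1-\N_\tau*(\bar\nu[g]/m_g)$. For $g,h\in\cP(M)$ and any density
$q$ on $\R^p$, Tonelli's theorem gives
\begin{equation}\label{eq:R}
\int\Big[\N_\tau*\frac{\bar q}{m_g}\Big]\dd h=\E_qR_{h,g},
\qquad\text{where}\quad
R_{h,g}(\bphi)=\frac1p\sum_{j=1}^p\frac{m_h(\varphi_j)}{m_g(\varphi_j)}.
\end{equation}
In particular, $\int-\delta\bar F_n[g]\dd h=\E_{\nu[g]}R_{h,g}-1$.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Convergence of the joint flow}

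The main result is deterministic, with $\X$ and $\y$ held fixed.

\begin{theorem}\label{thm:main}
Suppose that $\nu[g]$ satisfies the LSI \eqref{eq:lsi} with the same constant $C$
for all $g\in\cP(M)$. Let $(q_t,g_t)_{t\ge0}$ be a solution of
\eqref{eq:qflow}--\eqref{eq:gflow} with $g_0>0$ on $[-M,M]$ and
$F_n(q_0,g_0)<\infty$. Set
\[\Gamma_n=F_n(q_0,g_0)-\min_{g\in\cP(M)}\bar F_n(g),\qquad
\cK_n=\{g:\bar F_n(g)\le F_n(q_0,g_0)\},\qquad K=e^{8CM^2/\tau^4}.\]
Then for every $h\in\cP_*(M)$ and all $0<\eta\le\eps\le1$, there is a time
\begin{equation}\label{eq:T}
t\le T(h,\eps,\eta):=\frac{2\DKL(h\|g_0)}{\alpha\eps}
+\frac{4CK\,p\,\Gamma_n}{\eps\eta}
\end{equation}
at which
\begin{equation}\label{eq:stationary}
\int_{-M}^M-\delta\bar F_n[g_t](\theta)\,h(\theta)\dd\theta\le\eps
\qquad\text{and}\qquad \DKL(q_t\|\nu[g_t])\le\eta.
\end{equation}
If in addition $h\in\cK_n$ and $\bar F_n$ is convex on $\cK_n$ with respect to
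mixtures, then
\begin{equation}\label{eq:gap}
\bar F_n(g_t)-\bar F_n(h)\le\eps,
\qquad\text{and}\qquad
\bar F_n(g_s)-\bar F_n(h)\le\eps+\eta/p\quad\text{for all }s\ge t.
\end{equation}
\end{theorem}

Some remarks on the statement are in order.

\begin{enumerate}
\item The choice $\eta=\eps^2$ gives all three conclusions of
\cite[Theorem 3.10]{FGSW23} at a common time
\[t\le T_0\big(\eps^{-1}\DKL(h\|g_0)+p\,\eps^{-3}\,\Gamma_n\big),
\qquad T_0=\max(2/\alpha,\,4CK).\]
That theorem has $\eps^{-3.01}$ in place of $\eps^{-3}$ and requires $\eps$ to be
small. When $C=C(M,\tau)$, as assumed there, $T_0$ depends only on
$(M,\tau,\alpha)$.

\item The choice $\eta=\eps$ gives the two conclusions about $g_t$ with $\eps^{-2}$
in place of $\eps^{-3}$.

\item In \cite{FGSW23}, $q_0$ is bounded and has all exponential moments. This
implies $F_n(q_0,g_0)<\infty$, because $|\log\pi_{g_0}|$ grows at most quadratically.

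\item As in the original statement, the LSI and the solution are given. That a
solution exists, and that the LSI holds at high noise, are separate results
\cite[Theorems 3.9 and 3.7]{FGSW23}. We neither use nor reprove them.
\end{enumerate}

The proof consists of three inequalities. With $R_t=R_{h,g_t}$ and
$D_t=\DKL(q_t\|\nu[g_t])$, they are
\begin{align}
\int_0^TD_t\dd t&\le\tfrac12\,Cp\,\Gamma_n,\label{eq:I}\\
\int_0^T\big(\E_{q_t}R_t-1\big)\dd t&\le\alpha^{-1}\DKL(h\|g_0),\label{eq:II}\\
\big(1-\sqrt{2KD_t}\big)\,\E_{\nu[g_t]}R_t&\le\E_{q_t}R_t.\label{eq:III}
\end{align}
The first two produce a time at which $D_t$ is small and $\E_{q_t}R_t$ is at most
slightly above $1$. The third transfers the latter bound to $\E_{\nu[g_t]}R_t$,
which by \eqref{eq:R} is what \eqref{eq:stationary} requires.

\subsection{Consistency of near-NPMLEs}

We now let $n,p\to\infty$, with $M$ and $g_*\in\cP(M)$ fixed.

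\begin{assumption}\label{assump:design}
For some constants $c_*,C_*>0$, we have $c_*<\sigma^2/\|\X\|_\op^2<C_*$ and:
\begin{enumerate}
\item[(a)] $\|\X\one\|^2\ge c_*p\,\|\X\|_\op^2$, where $\one=(1,\ldots,1)$.
\item[(b)] There are a set $\cS\subseteq\{1,\ldots,p\}$ with $|\cS|\ge c_*p$ and
deterministic vectors $(\z_j)_{j\in\cS}$ in $\R^n$ with $\|\X\|_\op\|\z_j\|\le C_*$,
such that
\[\max_{j\in\cS}\max_{k}\big|\z_j^\top\x_k-1_{\{j=k\}}\big|\to0,\qquad
\|\X\|_\op^2\max_{|a_j|\le1}\Big\|\sum_{j\in\cS}a_j\z_j\Big\|^2\le C_*p.\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:consistency}
Under Assumption \ref{assump:design}, let $\hat g_n\in\cP(M)$ satisfy
$\bar F_n(\hat g_n)\le\bar F_n(g_*)+\delta_n$ with probability tending to one, where
$\delta_n\to0$. Then $W_1(\hat g_n,g_*)\to0$ in probability.
\end{theorem}

Assumption \ref{assump:design} follows from \cite[Assumption 3.1]{FGSW23}, since
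$\|\X\|_{\mathrm F}^2\le p\|\X\|_\op^2$ and the $\ell_\infty$ norm is at most the
$\ell_{2+\beta}$ norm. So Theorem \ref{thm:consistency} contains
\cite[Theorem 3.2]{FGSW23}.

The two theorems combine as in \cite[Corollary 3.11]{FGSW23}. Suppose that the
hypotheses of \eqref{eq:gap} hold with $h=g_*$, that Assumption \ref{assump:design}
holds, and that $\eps_n\to0$. Then $g_{t_n}\to g_*$ weakly in probability for any
finite times $t_n\ge T(g_*,\eps_n,\eps_n)$.

\section{Discussion}\label{sec:discussion}

Besides smoothness, the proof of Theorem \ref{thm:main} uses two consequences of
\eqref{eq:tweedie}: the drift $\nabla\log\pi_g$ grows at most linearly, and
$\log(m_h/m_g)$ is Lipschitz. We leave two questions open.

\begin{enumerate}
\item (Dimension dependence) The factor $p$ in \eqref{eq:T} appears because
\eqref{eq:III} involves $D_t$, whereas the free energy controls $D_t/p$. We do not
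know whether it can be removed from the conclusions about $g_t$ under the uniform LSI
alone.
\item (Discretization) Like the original theorem, ours concerns the idealized flow.
The algorithm of \cite{FGSW23} discretizes time and replaces $\bar q_t$ by the
empirical distribution of the coordinates of one Langevin chain. Approximate versions
of \eqref{eq:I} and \eqref{eq:II} for that scheme would be of interest.
\end{enumerate}

\appendix

\section{Analysis of the joint flow}\label{app:flow}

Beyond calculus and integration theory, we use three textbook facts.

\begin{itemize}
\item \emph{Gibbs' variational inequality} \cite[Chapter 4]{BLM13}. If $f$ is bounded
above, then $\E_qf\le\DKL(q\|\nu)+\log\E_\nu e^f$.
\item \emph{Herbst's bound} \cite[Chapter 5]{Led01}. If $\nu$ satisfies
\eqref{eq:lsi} and $f$ is $L$-Lipschitz, then $f$ is integrable and
$\log\E_\nu e^f\le\E_\nu f+CL^2/2$.
\item \emph{The strong maximum principle} \cite[Chapter 2]{Fri64}. Let $v\ge0$ be a
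$C^{1,2}$ solution of $\partial_tv=\Delta v+b\cdot\nabla v+cv$ on
$(0,\infty)\times\R^p$, with $b$ and $c$ continuous. If $v(t,\cdot)$ vanishes at one
point, then it vanishes identically.
\end{itemize}

Fix a smooth, radially nonincreasing $\chi:\R^p\to[0,1]$ that equals $1$ for
$\|\bphi\|\le1$ and $0$ for $\|\bphi\|\ge2$. Put $\chi_k(\bphi)=\chi(\bphi/k)$, so
that $\chi_k\uparrow1$.

\subsection{The energy identity}

\begin{lemma}\label{lem:energy}
Let $(q_t,g_t)_{t\ge0}$ be a solution with $F_n(q_0,g_0)<\infty$. Then $q_t>0$ for
$t>0$. With $I_t=\E_{q_t}\|\nabla\log(q_t/\nu[g_t])\|^2$, we have for every $T>0$
\[F_n(q_T,g_T)+\int_0^T\Big[\frac{I_t}{p}+\alpha\int(r_t-1)^2g_t\Big]\dd t
=F_n(q_0,g_0).\]
\end{lemma}

\begin{proof}
By \eqref{eq:R} with $h=g=g_t$, the function $g_t^+=r_tg_t$ is a probability
density. Integrating \eqref{eq:gflow} and convolving with $\N_\tau$ therefore gives
$m_{g_t}=m_{g_0}+\alpha\int_0^t(m_{g_s^+}-m_{g_s})\dd s$. Hence $\pi_t:=\pi_{g_t}$
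is continuous in $t$ as an element of $L^1$, and it and its spatial derivatives are
locally Lipschitz in $(t,\bphi)$. With $S_t=R_{g_t^+,g_t}\ge0$, the same formula
and \eqref{eq:R} give
\begin{equation}\label{eq:S}
\partial_t\log\pi_t=\alpha p\,(S_t-1)\ \text{ a.e.},\qquad
\E_{q_t}S_t=\int r_t^2g_t=1+\int(r_t-1)^2g_t.
\end{equation}
Since $q_t$ has mass one, the strong maximum principle applied to \eqref{eq:qflow}
shows that $q_t>0$ for $t>0$.

For $\lambda\in(0,1)$, let $\Phi(u)=u\log\frac{u}{1+\lambda u}$, with $\Phi(0)=0$.
Then
\[-1\le\Phi(u)\le u\log\frac1\lambda,\qquad
u\Phi'(u)-\Phi(u)=\frac{u}{1+\lambda u},\qquad
\Phi''(u)=\frac1{u(1+\lambda u)^2}.\]
Dropping the subscript $t$, put $u=q/\pi$ and $w=\pi\Phi(u)$, so that
\begin{equation}\label{eq:dominate}
|w|\le\pi+q\log(1/\lambda).
\end{equation}
By the chain rule, \eqref{eq:qflow} and \eqref{eq:S},
\begin{align}
\partial_tw&=\Phi'(u)\,\nabla\cdot(\pi\nabla u)
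-\big(u\Phi'(u)-\Phi(u)\big)\,\partial_t\pi\notag\\
&=\nabla\cdot\big(\pi\nabla\Phi(u)\big)-G_\lambda+\frac{\alpha p\,q}{1+\lambda u},
\qquad
G_\lambda:=\frac{q\,\|\nabla\log u\|^2}{(1+\lambda u)^2}
+\frac{\alpha p\,qS}{1+\lambda u}\ge0.\label{eq:local}
\end{align}

Multiply \eqref{eq:local} by $\chi_k$ and integrate over $[s,T]\times\R^p$, where
$0<s<T$. Two integrations by parts turn the divergence term into
\[\int_s^T\!\!\int w\,\big(\Delta\chi_k+\nabla\log\pi\cdot\nabla\chi_k\big).\]
The factor in parentheses vanishes unless $k\le\|\bphi\|\le2k$. There it is bounded
uniformly in $k$ and $t$, because $\nabla\log\pi=O(k)$ by \eqref{eq:tweedie} and
$\nabla\chi_k=O(1/k)$. Since $w$ is integrable by \eqref{eq:dominate}, this term
tends to $0$ as $k\to\infty$. Using monotone convergence for $G_\lambda$, we obtain
\begin{equation}\label{eq:integrated}
\int w_T+\int_s^T\!\!\int G_\lambda
=\int w_s+\alpha p\int_s^T\!\!\int\frac{q}{1+\lambda u}.
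\end{equation}
As $s\downarrow0$, we have $w_s\to w_0$ pointwise, and the majorant in
\eqref{eq:dominate} converges in $L^1$ by Scheff\'e's lemma. So
$\int w_s\to\int w_0$, and \eqref{eq:integrated} holds with $s=0$.

Now let $\lambda\downarrow0$. All four integrands in \eqref{eq:integrated} increase,
and each is at least $-\pi$. Monotone convergence gives
\[pF_n(q_T,g_T)+\int_0^T\big(I_t+\alpha p\,\E_{q_t}S_t\big)\dd t
=pF_n(q_0,g_0)+\alpha pT,\]
which is the claim by \eqref{eq:S}.
\end{proof}

\subsection{A one-sided change of measure}

\begin{lemma}\label{lem:compare}
Let $\nu$ satisfy \eqref{eq:lsi}, let $R>0$ have an $L$-Lipschitz logarithm, and put
$K=e^{2CL^2}$. Then for every law $q$,
\[\E_qR\ge\big(1-\sqrt{2K\DKL(q\|\nu)}\big)\,\E_\nu R.\]
\end{lemma}

\begin{proof}
Herbst's bound for $2\log R$ and Jensen's inequality give
$\E_\nu R^2\le Ke^{2\E_\nu\log R}\le K(\E_\nu R)^2$. Rescale $R$ so that
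$\E_\nu R=1$. For $s>0$, Gibbs' inequality and the bound $e^{-x}\le1-x+x^2/2$ for
$x\ge0$ yield
\[-s\,\E_qR\le\DKL(q\|\nu)+\log\E_\nu e^{-sR}\le\DKL(q\|\nu)-s+Ks^2/2.\]
Divide by $s$ and optimize over $s$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $T=T(h,\eps,\eta)$. If $T=0$, then $h=g_0$ and $D_0\le p\Gamma_n=0$, so
\eqref{eq:stationary} holds at $t=0$. The case $T=\infty$ is covered by Remark
\ref{rmk:infinite}. Assume then that $0<T<\infty$.

\medskip\noindent{\bf Proof of \eqref{eq:I}.}
For $t>0$, apply \eqref{eq:lsi} to the compactly supported function
$\chi_k\sqrt{q_t/\nu[g_t]}$. Its gradient has $L^2(\nu[g_t])$ norm at most
$\frac12\sqrt{I_t}+O(1/k)$, so Fatou's lemma gives $D_t\le CI_t/2$. By Lemma
\ref{lem:energy} and \eqref{eq:free}, $\int_0^TI_t\dd t\le p\Gamma_n$.

\medskip\noindent{\bf Proof of \eqref{eq:II}.}
Since $\partial_tg_t\ge-\alpha g_t$, the density $g_t$ stays positive. By
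\eqref{eq:gflow} and $\log x\le x-1$,
\[\alpha h\int_0^T(r_t-1)\dd t=h\log\frac{g_T}{g_0}\le h\log\frac h{g_0}+g_T-h.\]
Integrate over $\theta$, and use $\int r_th=\E_{q_t}R_t$ from \eqref{eq:R}.

\medskip\noindent{\bf Proof of \eqref{eq:III}.}
By \eqref{eq:tweedie}, $|(m_h/m_{g_t})'|\le L\,m_h/m_{g_t}$ with $L=2M/\tau^2$.
Hence $\|\nabla R_t\|\le\sum_j|\partial_jR_t|\le LR_t$, and Lemma \ref{lem:compare}
applies with $e^{2CL^2}=K$.

\medskip\noindent{\bf Choice of the time.}
Put $x_t=\sqrt{2KD_t}$. By \eqref{eq:I}, \eqref{eq:II} and the definition of $T$,
\[\frac1T\int_0^T\Big(\E_{q_t}R_t+\frac{2x_t^2}{\eta}\Big)\dd t
\le1+\frac1T\Big(\frac{\DKL(h\|g_0)}\alpha+\frac{2CKp\,\Gamma_n}\eta\Big)
=1+\frac\eps2.\]
Choose $t\in(0,T]$ at which the integrand is at most $1+\eps/2$. Since $R_t>0$ and
$\eps\le1$, we get $x_t^2\le3\eta/4$. Thus $D_t\le\eta$ and $x_t<1$. Also
$2x_t^2/\eta\ge2x_t^2/\eps\ge2x_t-\eps/2$, so \eqref{eq:III} gives
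\[(1-x_t)\,\E_{\nu[g_t]}R_t\le\E_{q_t}R_t\le1+\eps-2x_t\le(1-x_t)(1+\eps).\]
Therefore $\E_{\nu[g_t]}R_t-1\le\eps$. By \eqref{eq:R}, this proves
\eqref{eq:stationary}.

\medskip\noindent{\bf The convex case.}
Lemma \ref{lem:energy} shows that the free energy is nonincreasing along the flow,
so $g_t\in\cK_n$ by \eqref{eq:free}. The ratio
\[\frac{P_{(1-a)g_t+ah}(\y)}{P_{g_t}(\y)}
=\E_{\nu[g_t]}\prod_{j=1}^p
\Big[1+a\Big(\frac{m_h(\varphi_j)}{m_{g_t}(\varphi_j)}-1\Big)\Big]\]
is a polynomial in $a\in[0,1]$ with linear coefficient $p(\E_{\nu[g_t]}R_t-1)$.
So the convex function $a\mapsto\bar F_n((1-a)g_t+ah)$ has slope at least $-\eps$ at
$0$, and $\bar F_n(h)\ge\bar F_n(g_t)-\eps$. Finally, for $s\ge t$,
\[\bar F_n(g_s)\le F_n(q_s,g_s)\le F_n(q_t,g_t)=\bar F_n(g_t)+D_t/p
\le\bar F_n(h)+\eps+\eta/p.\qedhere\]
\end{proof}

\begin{remark}\label{rmk:infinite}
If $\DKL(h\|g_0)=\infty$, then \eqref{eq:T} imposes no restriction, but a finite time
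satisfying \eqref{eq:stationary} still exists. The densities
$h_k\propto\min(h,kg_0)$ have $\DKL(h_k\|g_0)<\infty$ and converge to $h$ in $L^1$.
Moreover
$0\le1-\delta\bar F_n[g_t]\le\sup_\bphi P(\y\mid\bphi)/P_{g_t}(\y)$, which is bounded
in $t$ because $g_t\in\cK_n$. So it suffices to apply the finite case to
$(h_k,\eps/2,\eta/2)$ with $k$ large.
\end{remark}

\section{Proof of consistency}\label{app:consistency}

Rescale $(\X,\y,\sigma)$ by a common factor, and the $\z_j$ by its inverse, so that
$\|\X\|_\op=1$ and $c_*<\sigma^2<C_*$. This changes neither likelihood ratios nor
Assumption \ref{assump:design}. Since $P_g(\y)$ does not depend on $\tau$, we may take
$\tau^2=c_*$ in \eqref{eq:smooth}.

We use two further facts. The convolution of a nondegenerate Gaussian with a compactly
supported law on $\R$ satisfies an LSI \cite{Zim16}. A product of laws that satisfy
\eqref{eq:lsi} with constant $C$ satisfies it with the same constant
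\cite[Chapter 5]{Led01}.

\subsection{Testing two fixed priors}

\begin{lemma}\label{lem:test}
Fix $g\in\cP(M)$ with $g\ne g_*$. There are a constant $c>0$ and Borel sets
$A_n\subseteq\R^n$ such that, for all large $n,p$,
\[\Prob_{g_*}[\y\notin A_n]\le e^{-cp},\qquad \Prob_g[\y\in A_n]\le e^{-cp}.\]
\end{lemma}

\begin{proof}
Under either prior, \eqref{eq:smooth} writes $\y$ as an $O(1)$-Lipschitz function of
$(\bphi,\bxi)$, whose law satisfies an LSI with a constant independent of $n,p$. By
Herbst's bound and Markov's inequality, an $O(p^{-1/2})$-Lipschitz statistic $f(\y)$
deviates from its mean by a fixed amount with probability exponentially small in $p$.
It therefore suffices to find such an $f$ whose two means differ by at least a
positive constant, and to threshold it at their midpoint.

If $g$ and $g_*$ have different means, then $f(\y)=\one^\top\X^\top\y/p$ works, by
Assumption \ref{assump:design}(a).

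Otherwise let $\mu$ be their common mean. Let $\psi,\psi_*$ be the characteristic
functions of $\theta-\mu$ under $g,g_*$, and let $\kappa,\kappa_*$ be the variances.
Near $0$ we have $\log\psi(x)=-\kappa x^2/2+o(x^2)$, and likewise for $\psi_*$. There
is an $\omega\in\R$ such that
\[H(v):=\psi(\omega)e^{-v\kappa\omega^2/2}-\psi_*(\omega)e^{-v\kappa_*\omega^2/2}\ne0
\qquad\text{for all }v\ge0.\]
Indeed, if $\kappa=\kappa_*$, take any $\omega$ with $\psi(\omega)\ne\psi_*(\omega)$.
If $\kappa\ne\kappa_*$, take $\omega\ne0$ small. Then the term with the smaller variance
has strictly larger modulus for every $v\ge0$.

For $j\in\cS$, let $s_j=\z_j^\top(\y-\mu\X\one)$ and
$v_j=\sum_{k\ne j}(\z_j^\top\x_k)^2\le\|\X^\top\z_j\|^2\le C_*^2$. By independence,
\[\E_ge^{i\omega s_j}
=e^{-\omega^2\sigma^2\|\z_j\|^2/2}\prod_{k=1}^p\psi(\omega\,\z_j^\top\x_k).\]
By Assumption \ref{assump:design}(b) and the expansion of $\log\psi$, the product is
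$\psi(\omega)e^{-v_j\kappa\omega^2/2}+o(1)$, uniformly in $j\in\cS$. The same
calculation applies to $g_*$, so
\[d_j:=\E_ge^{i\omega s_j}-\E_{g_*}e^{i\omega s_j}
=e^{-\omega^2\sigma^2\|\z_j\|^2/2}\big(H(v_j)+o(1)\big).\]
Since $\min_{[0,C_*^2]}|H|>0$, the numbers $|d_j|$ are bounded below by a positive
constant for large $n,p$. Take
\[f(\y)=\frac1p\sum_{j\in\cS}\cos(\omega s_j-\arg d_j).\]
Its two means differ by $p^{-1}\sum_{j\in\cS}|d_j|\ge c_*\min_j|d_j|$. Its gradient has
the form $\frac\omega p\sum_{j\in\cS}a_j\z_j$ with $|a_j|\le1$, and so has norm at most
$|\omega|\sqrt{C_*/p}$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Fix $g\ne g_*$, and take $c$ and $A_n$ from Lemma \ref{lem:test}. For $\rho>0$, let
$V=\{h\in\cP(M):W_1(h,g)<\rho\}$ and $m_V=\sup_{h\in V}m_h$. Then
\[0\le m_V-m_g\le\rho\,\|\N_\tau'\|_\infty,\qquad
\frac{m_V(\varphi)}{m_g(\varphi)}
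\le\max_{|\theta|,|\theta'|\le M}
\frac{\N_\tau(\varphi-\theta)}{\N_\tau(\varphi-\theta')}
\le e^{(M^2+4M|\varphi|)/(2\tau^2)}.\]
By dominated convergence, $J:=\int(m_V/m_g)^2m_g\to1$ as $\rho\downarrow0$. Fix
$\rho$, independently of $n,p$, so that $J\le e^{c/2}$.

The function $Q(\y)=\int P(\y\mid\bphi)\prod_jm_V(\varphi_j)\dd\bphi$ is at least
$P_h(\y)$ for every $h\in V$. By Cauchy-Schwarz,
\[\int_{A_n}Q(\y)\dd\y
=\E_g\Big[1_{\{\y\in A_n\}}\prod_{j=1}^p\frac{m_V(\varphi_j)}{m_g(\varphi_j)}\Big]
\le\big(e^{-cp}J^p\big)^{1/2}\le e^{-cp/4}.\]
If some $h\in V$ satisfies $\bar F_n(h)\le\bar F_n(g_*)+\delta_n$, then
$P_{g_*}(\y)\le e^{p\delta_n}Q(\y)$. Under $g_*$, the latter event has probability at
most
\[\Prob_{g_*}[\y\notin A_n]+e^{p\delta_n}\int_{A_n}Q
\le e^{-cp}+e^{p\delta_n-cp/4}\to0.\]
For each $\eps>0$, the compact set $\{g\in\cP(M):W_1(g,g_*)\ge\eps\}$ is covered by
finitely many such neighborhoods $V$. A union bound finishes the proof.
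\end{proof}

\end{document}
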